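\documentclass[draftclsnofoot,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\bs}{\mathbf{s}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\mo}{\mathbf{m}^{\mathrm{odd}}}
\newcommand{\me}{\mathbf{m}^{\mathrm{even}}}

\begin{document}

\title{A Short Proof of the Structure of the Optimal Task Offloading
Policy with Firm Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An edge server with intermittent access to a remote server must weigh the
price of offloading a task against the risk that the task expires. Doan,
Araujo, Kranakis, Lambadaris and Viniotis model this choice by a
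finite-horizon Dynamic Programming (DP) equation, with independent random
events and the same costs for all tasks. Their main theorems relate the
optimal decisions at adjacent states and identify the optimal decision as the
fewest offloads that lead to a non-offloading state. We give a short,
self-contained proof of both theorems for all parameters of the model, with
ties resolved always to the largest or always to the smallest optimal
decision. The proof sorts a set of tasks by deadline and deals them
alternately into two halves. One inequality for the cost of the halves is
preserved by each event in a time slot, and each verification takes a few
lines with no case analysis. The same argument shows that one additional task,
whatever its deadline, raises the optimal decision by zero or one.
\end{abstract}

\section{Introduction}

In mobile edge computing, a base station executes tasks for nearby users and
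may pass some of them to a remote server for a fee. When deadlines are firm
and the remote server is reachable only at random times, the base station must
decide at each contact how many tasks to give up. The decision depends on the
deadlines of all waiting tasks, so rules that transfer it from one state to
another are useful.

\subsection{Motivation and Related Works}

In \cite{doan2022}, Doan \emph{et al.} obtain two such rules as their main
contribution. Their Theorem~1 says that removing the most imminent task lowers
the optimal number of offloaded tasks by one, unless that number is already
zero. Their Theorem~2 says that offloading stops at the first non-offloading
state. The proofs rest on a convexity lemma \cite[Lemma~3]{doan2022}. That
lemma is treated by a long induction over a family of auxiliary functions,
with cases according to the deadline at which removal starts, the deadline of
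the new task and the number of tasks removed. The induction also omits a step.
It joins two convex pieces at a point $\beta$ and tests convexity at
$\beta,\beta+1,\beta+2$, which lie in one piece, but not at
$\beta-1,\beta,\beta+1$. The extended version \cite{doan2025}, according to
its introduction, also builds on a convexity lemma. Our comparisons of proofs
refer to the text of \cite{doan2022}. We know of no proof of the two theorems
outside these authors' work.

The ideas that we use come from elsewhere. Merging two multisets and separating
the odd and even positions is the sorting operator of Sturmfels
\cite{sturmfels}. On cumulative counts it rounds a midpoint up and down, so our
inequality is a form of discrete midpoint convexity, also known as
$L^\natural$-convexity \cite{favati,fujishige,moriguchi}, and is closely
related to Hajek's multimodularity \cite{hajek}. In \cite{zipkin}, Zipkin
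applies $L^\natural$-convexity in cumulative coordinates to lost-sales
inventories and obtains monotone decisions with bounded sensitivity. The work
closest in method is that of Chen, Pang and Pan \cite{chen}, who use it for
perishable stock that may be disposed of early. Checking a property one event
at a time is the method of event-based dynamic programming \cite{koole}. No
result of any of these works is assumed below.

\subsection{Proof Novelty and Main Contributions}

The simplification comes from the choice of induction hypothesis. We add to
the midpoint inequality an integer slack, charged at the expiration penalty.
The resulting inequality needs no companion monotonicity or Lipschitz lemma,
and each event preserves it by direct substitution. Our contributions, for the
finite-horizon model of Section~\ref{sec:model} and the tie-breaking rules of
Definition~\ref{def:opt}, are the following.
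\begin{itemize}
\item We prove Theorems~1 and~2 of \cite{doan2022} directly from the DP
equation. They appear here under the same numbers. The entire proof consists
of Sections~\ref{sec:appA} and~\ref{sec:appB}.
\item Theorem~\ref{thm:adj} also bounds the effect of adding a task with an
arbitrary deadline, whereas \cite{doan2022} adds only a most imminent task.
\item The optimality of removing the most imminent tasks first, the convexity
lemma and the offloading criterion of \cite{doan2022} follow as by-products
(Proposition~\ref{prop:by}). The theorems do not depend on them.
\end{itemize}

Sections~\ref{sec:model} and~\ref{sec:dp} recall the model and its DP
equation. Section~\ref{sec:prop} states the results, Section~\ref{sec:policy}
describes the resulting policy, and Section~\ref{sec:concl} concludes. The
proofs are collected in Sections~\ref{sec:appA}--\ref{sec:appC}.

\section{System Model}\label{sec:model}

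The model is that of \cite{doan2022}. A state is a vector
$\bs=(n_1,\dots,n_N)\in\mathbb{Z}_+^N$, where $n_i$ counts the waiting tasks
with deadline $i$. A task of smallest deadline is called \emph{most imminent}.
Each time slot consists of four events in the following order, and all random
events are independent.
\begin{enumerate}
\item \textbf{Offloading:} With probability $p_u$, an autonomous mobile agent
(AMA) provides a link to the remote server. The base station then chooses a
number $L$ and offloads its $L$ most imminent tasks at cost $C_o>0$ each.
\item \textbf{Deadline shifting:} Tasks with deadline $1$ expire at cost
$C_p>C_o$ each. The other deadlines drop by one.
\item \textbf{Arrival:} With probability $p_k$, $1\le k\le N$, one task with
deadline $k$ arrives. With the remaining probability $p_0$, none does.
\item \textbf{Local processing:} With probability $\mu$, a most imminent task,
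if there is one, is completed at no cost.
\end{enumerate}

\section{Dynamic Programming Formulation}\label{sec:dp}

Let $R\bs$ be $\bs$ with one most imminent task removed, where
$R\mathbf{0}=\mathbf{0}$. Let $D\bs=(n_2,\dots,n_N,0)$. Let $\ba_k$ be the
$k$th unit vector, with $\ba_0=\mathbf{0}$. For every $i\ge1$, let $Y_i(\bs)$
be the number of tasks in $\bs$ with deadline at most $i$. Then $Y_i$ is
additive in $\bs$, and, with $x^+=\max(x,0)$,
\begin{equation}\label{eq:Y}
Y_i(R^L\bs)=\bigl(Y_i(\bs)-L\bigr)^+,\qquad
Y_i(D\bs)=Y_{i+1}(\bs)-Y_1(\bs).
\end{equation}

The minimum expected total cost $J_T$ over $T$ slots is given by $J_0=0$ and,
for $T\ge1$,
\begin{align}
W_T(\bs)&=C_pY_1(\bs)+\sum_{k=0}^Np_k\Bigl[\mu J_{T-1}\bigl(R(D\bs+\ba_k)\bigr)
 +(1-\mu)J_{T-1}(D\bs+\ba_k)\Bigr],\label{eq:W}\\
F_T(\bs,L)&=LC_o+W_T(R^L\bs),\label{eq:F}\\
J_T(\bs)&=p_u\min_{L\ge0}F_T(\bs,L)+(1-p_u)W_T(\bs).\label{eq:J}
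\end{align}
Here $W_T(\bs)$ is the cost if nothing is offloaded in the first slot, and
$F_T(\bs,L)$ is the cost if the AMA is present and $L$ tasks are offloaded.
These are Eqs.~(14)--(20) of \cite{doan2022}, where $W_T$ is written
$J_T^{\overline{\mathrm A}}$.\footnote{We read the second $\bs'_{0k}$ in
Eq.~(17) of \cite{doan2022} as $\bs''_{0k}$, the state without local
processing, as the model requires.} Dividing by $T$ gives the time-average
cost and changes no decision. We let $L$ range over all nonnegative integers.
This is harmless: since $C_o>0$, a value exceeding the number of tasks is
never a minimizer.

\begin{definition}\label{def:opt}
A decision is \emph{optimal} for $\bs$ if it minimizes $F_T(\bs,\cdot)$. We
write $L_T^*(\bs)$ for the largest optimal decision at every state
(\emph{largest rule}), or else for the smallest at every state
(\emph{smallest rule}). The state $\bs$ is \emph{non-offloading} if
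$L_T^*(\bs)=0$, and \emph{offloading} otherwise.
\end{definition}

\begin{remark}
In \cite{doan2022}, the optimal decision is treated as unique, and
Proposition~3 there corresponds to the largest rule. Some convention is
needed. For $T=N=2$, $p_u=1$ and $\mu=0$, every feasible decision at $(0,n)$
is optimal, so unrelated choices at different states obey no law.
\end{remark}

\section{Properties of Optimal Policy and Cost Function}\label{sec:prop}

\subsection{Balance of the Cost Function}

\begin{definition}
List the deadlines of the tasks of a state $\bm$ in nondecreasing order. The
\emph{halves} $\mo$ and $\me$ of $\bm$ are the states formed by the entries in
odd and in even positions, respectively.
\end{definition}

\begin{example}
The state $\bm=(1,2,0,2)$ has the list $1,2,2,4,4$. Its halves have the lists
$1,2,4$ and $2,4$, so $\mo=(1,1,0,1)$ and $\me=(0,1,0,1)$. For any $\bs$, both
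halves of $2\bs$ equal $\bs$.
\end{example}

For an integer $c\ge0$, we write $\bm\preceq_c\mathbf{w}$ if
$Y_i(\bm)\le Y_i(\mathbf{w})+c$ for all $i\ge1$.

\begin{definition}
A function $f:\mathbb{Z}_+^N\to\mathbb{R}$ is \emph{balanced} if
\begin{equation}\label{eq:bal}
f(\mo)+f(\me)\le f(\bu)+f(\bv)+cC_p
\end{equation}
for all states $\bm,\bu,\bv$ and all integers $c\ge0$ with
$\bm\preceq_c\bu+\bv$.
\end{definition}

For $\bm=\bu+\bv$ and $c=0$, this says that two base stations lose nothing by
pooling their tasks and dealing them out alternately. The slack $c$ allows the
pool to hold $c$ further tasks, each charged as if it expired. The first lemma
says that removals can be shared evenly too.

\begin{lemma}\label{lem:rem}
Let $f$ be balanced and $\bm\preceq_c\bu+\bv$. For integers $K,L\ge0$, put
$K'=\lceil(K+L)/2\rceil$ and $L'=\lfloor(K+L)/2\rfloor$. Then
\begin{equation}\label{eq:rem}
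f(R^{K'}\mo)+f(R^{L'}\me)\le f(R^K\bu)+f(R^L\bv)+cC_p.
\end{equation}
\end{lemma}
\textit{Proof}: See Section~\ref{pf:rem}.

\begin{lemma}\label{lem:bal}
For every $T\ge1$, the functions $W_T$ and $J_T$ are balanced.
\end{lemma}
\textit{Proof}: See Section~\ref{pf:bal}.

\subsection{Adjacent States}

\begin{definition}
A state $\bs_a\ne\mathbf{0}$ is \emph{adjacent} to $\bs$ if $R\bs_a=\bs$.
\end{definition}

Equivalently, $\bs_a$ is $\bs$ together with one task whose deadline is no
later than any deadline in $\bs$. This is the notion used in \cite{doan2022}.

\begin{theorem}\label{thm:adj}
Fix $T\ge1$ and either rule of Definition~\ref{def:opt}. Let $\bs$ be a state,
let $\bs_a=\bs+\ba_j$ with $1\le j\le N$, and put $L^*=L_T^*(\bs)$ and
$L_a^*=L_T^*(\bs_a)$. Then
\begin{equation}\label{eq:unit}
L^*\le L_a^*\le L^*+1.
\end{equation}
If $\bs_a$ is adjacent to $\bs$, then moreover:
\begin{enumerate}
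\item $L_a^*\ge1$ implies $L^*=L_a^*-1$;
\item $L_a^*=0$ implies $L^*=0$;
\item $L^*\ge1$ implies $L_a^*=L^*+1$.
\end{enumerate}
\end{theorem}
\textit{Proof}: See Section~\ref{pf:adj}.

\subsection{Offloading and Non-Offloading Conditions}

\begin{theorem}\label{thm:small}
Fix $T\ge1$ and either rule of Definition~\ref{def:opt}. For every state
$\bs$, the decision $L_T^*(\bs)$ is the smallest $L\ge0$ for which $R^L\bs$ is
non-offloading.
\end{theorem}
\textit{Proof}: See Section~\ref{pf:small}.

The three parts of the next proposition recover, in order, Lemma~2, Lemma~3
and Proposition~3 of \cite{doan2022}. Let $\bar\bs_{dL}$ be the result of
removing from $\bs$ the $L$ most imminent of its tasks with deadline at least
$d$, or all of those tasks if there are fewer than $L$.

\begin{proposition}\label{prop:by}
Let $T\ge1$.
\begin{enumerate}
\item[(a)] If $\bs\preceq_0\bs'$, then $W_T(\bs)\le W_T(\bs')$ and
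$J_T(\bs)\le J_T(\bs')$. Consequently, a free choice of which tasks to offload
or process does not lower the minimum cost.
\item[(b)] For every $\bs$ and $1\le d\le N$, the function
$L\mapsto LC_o+W_T(\bar\bs_{dL})$ is discrete convex on $\mathbb{Z}_+$.
\item[(c)] Under the largest rule, a state $\bs_a$ adjacent to $\bs$ is
non-offloading if and only if $J_T(\bs_a)-J_T(\bs)<C_o$.
\end{enumerate}
\end{proposition}
\textit{Proof}: See Section~\ref{sec:appC}.

\section{Optimal Offloading Policy}\label{sec:policy}

Theorem~\ref{thm:small} and Proposition~\ref{prop:by}(c) give an optimal
policy in the form of a stopping rule. Suppose that the AMA is present and $T$
slots remain. While the current state $\bs$ is nonzero and
$J_T(\bs)-J_T(R\bs)\ge C_o$, offload one most imminent task and replace $\bs$
by $R\bs$.

\section{Conclusion}\label{sec:concl}

We derived the two structure theorems for the finite-horizon model of
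\cite{doan2022} from a single inequality. It propagates through the DP
equation because every event either deletes an initial segment of the sorted
pool of tasks or inserts two equal entries, and neither operation disturbs the
alternation between the halves.

\section{Appendix A: Proofs of Theorems}\label{sec:appA}

\subsection{Proof of Theorem~\ref{thm:adj}}\label{pf:adj}

The halves of $\bm=\bs_a+\bs=2\bs+\ba_j$ are $\mo=\bs_a$ and $\me=\bs$. By
Lemma~\ref{lem:bal}, we may apply Lemma~\ref{lem:rem} with $f=W_T$,
$\bu=\bs_a$, $\bv=\bs$, $c=0$, $K=L_a^*$ and $L=L^*$. Adding
$(K'+L')C_o=(K+L)C_o$ to the two sides gives
\[
F_T(\bs_a,K')+F_T(\bs,L')\le F_T(\bs_a,K)+F_T(\bs,L).
\]
Both terms on the right are minima, so $K'$ is optimal for $\bs_a$ and $L'$ is
optimal for $\bs$. Hence $K'\le K$ and $L'\le L$ under the largest rule, and
the reverse inequalities hold under the smallest rule. Since $K'+L'=K+L$, we
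get $K=K'$ and $L=L'$. As $K'-L'\in\{0,1\}$, this proves \eqref{eq:unit}, and
with it item~2.

If $R\bs_a=\bs$, then \eqref{eq:F} gives
\begin{equation}\label{eq:shift}
F_T(\bs_a,\ell+1)=C_o+F_T(\bs,\ell),\qquad \ell\ge0.
\end{equation}
When $L_a^*\ge1$, the optimal decisions for $\bs$ are therefore exactly the
positive optimal decisions for $\bs_a$, each lowered by one. This is item~1,
under either rule. Finally, $L^*\ge1$ implies $L_a^*\ge1$ by \eqref{eq:unit},
so item~3 follows from item~1. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:small}}\label{pf:small}

Let $K=L_T^*(\bs)$. The state $\bs$ has at least $K$ tasks, so $R^L\bs$ is
adjacent to $R^{L+1}\bs$ for $0\le L<K$. Repeated use of item~1 of
Theorem~\ref{thm:adj} gives $L_T^*(R^L\bs)=K-L$ for $0\le L\le K$. This first
vanishes at $L=K$. \hfill$\blacksquare$

\section{Appendix B: Proofs of Lemmas}\label{sec:appB}

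\subsection{Proof of Lemma~\ref{lem:rem}}\label{pf:rem}

Deleting the first $K+L$ entries of the list of $\bm$ deletes the first $K'$
entries of $\mo$ and the first $L'$ entries of $\me$, and the remaining
entries still alternate. So the halves of $R^{K+L}\bm$ are $R^{K'}\mo$ and
$R^{L'}\me$, in some order. (If the list has fewer than $K+L$ entries, all
three states are zero.) Next, for every $i$,
\[
\bigl(Y_i(\bm)-K-L\bigr)^+\le\bigl(Y_i(\bu)-K\bigr)^+
+\bigl(Y_i(\bv)-L\bigr)^++c,
\]
because the right side is nonnegative and at least $Y_i(\bm)-K-L$. By
\eqref{eq:Y}, this says that $R^{K+L}\bm\preceq_cR^K\bu+R^L\bv$. Applying
\eqref{eq:bal} to these three states gives \eqref{eq:rem}.
\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:bal}}\label{pf:bal}

The function $J_0=0$ is balanced, and so is any convex combination of balanced
functions. In \eqref{eq:W}--\eqref{eq:J}, $W_T$ and then $J_T$ are built from
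$J_{T-1}$ by convex combinations and the four operations $f\mapsto g$ below.
By induction on $T$, it suffices to show that each operation preserves
balance. Let $f$ be balanced and $\bm\preceq_c\bu+\bv$.

\textbf{Local processing:} $g(\bs)=f(R\bs)$. The required inequality is
\eqref{eq:rem} with $K=L=1$.

\textbf{Arrival:} $g(\bs)=f(\bs+\ba_k)$. Inserting two equal entries side by
side in a sorted list gives one to each half and keeps the parity of all other
positions. So the halves of $\bm+2\ba_k$ are $\mo+\ba_k$ and $\me+\ba_k$.
Apply \eqref{eq:bal} to $\bm+2\ba_k\preceq_c(\bu+\ba_k)+(\bv+\ba_k)$.

\textbf{Deadline shifting:} $g(\bs)=C_pY_1(\bs)+f(D\bs)$. The map $D$ deletes
an initial segment of the list and lowers the other entries by one. So the
halves of $D\bm$ are $D\mo$ and $D\me$, in some order. Put
\[
c'=c+Y_1(\bu)+Y_1(\bv)-Y_1(\bm).
\]
The relation $\bm\preceq_c\bu+\bv$ at index $1$ says that $c'\ge0$. By
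\eqref{eq:Y}, at index $i+1$ it says that
$Y_i(D\bm)\le Y_i(D\bu)+Y_i(D\bv)+c'$. Thus $D\bm\preceq_{c'}D\bu+D\bv$, and
\eqref{eq:bal} gives
\[
g(\mo)+g(\me)\le C_pY_1(\bm)+f(D\bu)+f(D\bv)+c'C_p=g(\bu)+g(\bv)+cC_p.
\]

\textbf{Offloading:} $g(\bs)=\min_{L\ge0}\{LC_o+f(R^L\bs)\}$. Let $K$ and $L$
attain the minimum for $\bu$ and $\bv$. Use the decisions $K'$ and $L'$ of
Lemma~\ref{lem:rem} for $\mo$ and $\me$. Since $K'+L'=K+L$, \eqref{eq:rem}
gives
\[
g(\mo)+g(\me)\le(K+L)C_o+f(R^K\bu)+f(R^L\bv)+cC_p=g(\bu)+g(\bv)+cC_p.
\]
This completes the induction. \hfill$\blacksquare$

\section{Appendix C: Proof of Proposition~\ref{prop:by}}\label{sec:appC}

(a) Apply \eqref{eq:bal} to $2\bs\preceq_0\bs'+\bs'$, with $f=W_T$ or
$f=J_T$. If $\bs''$ results from removing any $L$ tasks from $\bs$, then
$Y_i(\bs'')\ge(Y_i(\bs)-L)^+$, that is, $R^L\bs\preceq_0\bs''$. By induction
on $T$, minimizing also over the choice of tasks therefore leaves
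\eqref{eq:W}--\eqref{eq:J} unchanged.

(b) Set $Y_0=0$. The count $Y_i(\bar\bs_{dL})$ equals $Y_i(\bs)$ for $i<d$,
and $\max\{Y_i(\bs)-L,\,Y_{d-1}(\bs)\}$ for $i\ge d$. It is convex in $L$, so
$2\bar\bs_{dL}\preceq_0\bar\bs_{d,L-1}+\bar\bs_{d,L+1}$ for $L\ge1$. Apply
\eqref{eq:bal} with $f=W_T$.

(c) Let $\delta=W_T(\bs_a)-W_T(\bs)$, so that
$F_T(\bs_a,1)-F_T(\bs_a,0)=C_o-\delta$. By (b) with $d=1$, the state $\bs_a$
is non-offloading under the largest rule exactly when $\delta<C_o$. In that
case $\bs$ is non-offloading by Theorem~\ref{thm:adj}, and \eqref{eq:J} gives
$J_T(\bs_a)-J_T(\bs)=\delta<C_o$. Otherwise $\delta\ge C_o$ and
$L_T^*(\bs_a)\ge1$, so \eqref{eq:shift} and \eqref{eq:J} give
$J_T(\bs_a)-J_T(\bs)=p_uC_o+(1-p_u)\delta\ge C_o$. \hfill$\blacksquare$

\end{document}
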